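\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\G}{\mathscr{G}}
\newcommand{\fw}[1]{\overrightarrow{#1}}
\newcommand{\bw}[1]{\overleftarrow{#1}}
\date{}

\begin{document}

\begin{center}
{\Large\textbf{Particle Thresholds and the Direction of Time in Bootstrap Two-Filter Likelihood Estimation for Gaussian Trend Models}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
This note determines how the two-filter estimate of the marginal likelihood behaves on long records from Gaussian polynomial trend models with non-degenerate noise. The data come from the model, the number $N\geq2$ of particles is fixed, and the filters use bootstrap proposals, flat artificial priors and multinomial resampling at every step. For a level and a slope with positively correlated disturbances, an explicit index decides, apart from two boundary values, whether the particle errors are transient, null recurrent or positive recurrent. For the integrated random walk, the errors are recurrent exactly when $N\geq3$ and positive recurrent exactly when $N\geq6$, and the log-likelihood error is linear in the length of the record exactly when $N\geq20$. These thresholds do not depend on the noise levels. When the two disturbances are independent, the forward filter loses the signal for every $N$, whereas ten particles give a linear error backward in time. For trends with three or more components, both filters lose the signal for every $N$.
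\end{abstract}

\section{Introduction}

A hidden Markov model (HMM) consists of an unobserved Markov chain $\{X_n\}_{n\geq0}$, with transition density $f(x_n|x_{n-1})$, and observations $\{Y_n\}_{n\geq1}$ which, given the chain, are independent with densities $g(y_n|x_n)$. The density $p(y_{1:T})$ of a record of length $T$ is its marginal likelihood. We consider trend models, in which the state is a level together with its slope and possibly higher differences, and the level is observed in noise. These include the constant-velocity and constant-acceleration models of tracking and the local linear trend of time series analysis \cite{harvey}.

Sequential Monte Carlo (SMC) with $N$ particles estimates $p(y_{1:T})$ without bias \cite{delmoral}. Persing and Jasra \cite{pj} obtained another unbiased estimate by joining a forward and a backward particle filter at a time $t$, using the generalized two-filter decomposition \cite{briers,fwt}. They noted that, under mixing conditions, each filter contributes at most linearly in its running length to the asymptotic relative variance. As they point out, this does not say which filter is the better one, and so leaves the choice of $t$ open. Their test model, the integrated random walk, does not satisfy such conditions. We ask whether the error accumulates linearly in models of this kind, and whether the direction of time matters.

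Linear growth of the relative variance is known under strong mixing \cite{cerou} and under drift conditions \cite{whiteley}. Asymptotic variances are studied in \cite{dmo} and, for two-filter smoothers, in \cite{nguyen}. Time-average consistency is proved in \cite{vanhandel} under a tightness assumption on the particles. Non-ergodic signals have been treated under conditions on the observations or the proposal \cite{heine,kelly,dmg}. On the negative side, \cite{caffarel} shows that diffusion Monte Carlo can diverge for unstable linear dynamics, and \cite{gerber} shows that a particle filter makes large errors infinitely often. Trend models lie between the stable and the explosive cases: every eigenvalue of the dynamics is one, and only one coordinate is observed. We know of no earlier description of their particle filters over long horizons.

We take Gaussian trend models with non-degenerate noise and data from the model. The algorithms have bootstrap proposals \cite{gordon}, flat artificial priors, multinomial resampling and a fixed $N\geq2$. In this setting we:
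\begin{enumerate}
\item Classify the particle errors as transient, null recurrent or positive recurrent, for every trend with at least two components and every $N$, apart from two boundary values of an explicit index.
\item Show that, for a level and a slope, forty particles always give a linear log-likelihood error in at least one direction of time, although the other direction may fail for every $N$. For higher-order trends, no $N$ and no meeting time give a linear error.
\item Find the growth exponent of this error for every meeting time, in a range of level and slope models that contains the integrated random walk and the local linear trend.
\end{enumerate}

The mechanism is as follows. Far from the signal, resampling keeps only the particle whose level is closest to the observation. This acts on the error as a force of constant size, which reaches the slope only through its correlation with the level. With positive correlation the error oscillates, and selection removes energy at a constant rate while the noise supplies it at a constant rate. The balance between the two rates depends on $N$.

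Several ideas are borrowed. Collapse of the weights is familiar in high dimensions \cite{bickel}, and the mean gain from keeping the best of $N$ Gaussian proposals is a basic constant for evolution strategies \cite{beyer}. We study the energy by Lamperti's method \cite{lamperti}; a related critical balance, for oscillators in a heat bath, appears in \cite{hairer}. The failure at higher orders parallels the instability of three or more integrators under relay feedback \cite{fuller}.

Section \ref{sec:main} gives the algorithms and the results. Section \ref{sec:examples} evaluates the thresholds for two standard models, and Section \ref{sec:discussion} describes what remains open. All proofs of the theorems are in the appendix.

\section{SMC and Two-Filter Estimation for Trend Models}\label{sec:main}

\subsection{The Model and the Forward Algorithm}

Fix $d\geq2$. Let $F$ be a $d\times d$ upper triangular matrix with ones on the diagonal and on the first superdiagonal. Let $Q$ be positive definite and $\tau>0$. With $X_0$ known, the model is
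\begin{equation}\label{eq:model}
X_n=FX_{n-1}+V_n^0,\qquad Y_n=X_{n,1}+W_n,
\end{equation}
where $V_n^0\sim\mathcal N_d(0,Q)$ and $W_n\sim\mathcal N(0,\tau^2)$ are all independent. A second subscript denotes a coordinate. Probabilities refer jointly to the data and the algorithm.

\begin{itemize}
\item Step 1: Draw $\fw X_1^1,\dots,\fw X_1^N$ independently from $f(\cdot|X_0)$.
\item Step 2: For $n=1,2,\dots$, give particle $i$ the weight $g(y_n|\fw X_n^i)$, and let $\fw g_n$ be the average weight. Draw $N$ ancestors independently in proportion to the weights, and move each one independently according to $f$.
\end{itemize}

\subsection{The Backward Algorithm and the Estimate}

We take the artificial priors of \cite{briers} to be constant, as in the classical two-filter smoother. Since $\det F=1$, the function $x_n\mapsto f(x_{n+1}|x_n)$ is a probability density, and it serves as the backward proposal. Let $\widehat x_T$ be the final state of the noise-free trajectory whose last $d$ levels are $y_{T-d+1:T}$, and let $q_T$ be the $\mathcal N_d(\widehat x_T,I)$ density.

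\begin{itemize}
\item Step 1: Draw $\bw X_T^1,\dots,\bw X_T^N$ independently from $q_T$, with weights $g(y_T|\bw X_T^i)/q_T(\bw X_T^i)$.
\item Step 2: For $n=T-1,T-2,\dots$, draw $N$ ancestors independently in proportion to the weights at time $n+1$. Move each ancestor $x$ to $F^{-1}(x-V)$, with a fresh $V\sim\mathcal N_d(0,Q)$. Give the resulting particle $\bw X_n^i$ the weight $g(y_n|\bw X_n^i)$.
\end{itemize}

Let $\bw g_n$ be the average backward weight at time $n$. For $1\leq t<T$, draw $j(1),\dots,j(N)$ independently according to the backward weights at time $t+1$. The $\mathcal O(N)$ estimate of \cite{pj} becomes
\begin{equation}\label{eq:estimate}
p^N_t(y_{1:T})=\prod_{n<t}\fw g_n\,\prod_{n>t}\bw g_n\;
\frac1N\sum_{i=1}^Ng(y_t|\fw X_t^i)\,f(\bw X_{t+1}^{j(i)}|\fw X_t^i).
\end{equation}
We study its logarithmic error
$$
D_{t,T}=\log p(Y_{1:T})-\log p_t^N(Y_{1:T}).
$$
The choice $t=T-1$ gives essentially the forward estimate, and $t=1$ the backward one.

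\subsection{The Error Chain and Its Reversal}

The forward errors $E_n^i=\fw X_n^i-X_n$ form a Markov chain on $\mathbb R^{dN}$:
\begin{equation}\label{eq:chain}
E_{n+1}^i=FE_n^{A_n^i}+V_{n+1}^i-V_{n+1}^0,\qquad
\Pp(A_n^i=j\,|\,E_n,W_n)\propto e^{-(E^j_{n,1}-W_n)^2/(2\tau^2)},
\end{equation}
where the $V_n^i$, $0\leq i\leq N$, are independent $\mathcal N_d(0,Q)$. We call it the \emph{error chain of $(F,Q)$}. The particle of largest weight is the \emph{leader}. Its error is denoted by $e_n$, and from now on $x_n=e_{n,1}$ is its level error. We call the chain transient if $|e_n|\to\infty$ almost surely from every initial state. Recurrence is meant in the sense of Harris.

Put $J=\mathrm{diag}(1,-1,1,\dots)$ and
$$
\widetilde F=JF^{-1}J,\qquad \widetilde Q=JF^{-1}QF^{-\top}J.
$$
This pair defines another model of the form \eqref{eq:model}. Since $X_n=F^{-1}(X_{n+1}-V^0_{n+1})$, the backward errors $J(\bw X_n^i-X_n)$, for $n=T-d,T-d-1,\dots$, form the error chain of $(\widetilde F,\widetilde Q)$. Its initial law does not depend on $T$. For $d=2$ we have $\widetilde F=F$ and
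\begin{equation}\label{eq:reverse}
\widetilde Q_{11}=Q_{11}-2Q_{12}+Q_{22},\qquad
\widetilde Q_{12}=Q_{22}-Q_{12},\qquad
\widetilde Q_{22}=Q_{22}.
\end{equation}

\subsection{Particle Thresholds and Growth of the Error}

Let $\mu_N$ and $\varsigma_N^2$ be the mean and variance of the maximum of $N$ independent standard normal variables. For $d=2$ and $Q_{12}>0$, define
\begin{equation}\label{eq:alpha}
\sigma^2=2Q_{22}-(1-\varsigma_N^2)\frac{Q_{12}^2}{Q_{11}},\qquad
\alpha=\alpha_N(Q)=\frac{3\mu_N^2Q_{12}}{\sigma^2}-\frac12 .
\end{equation}
The index $\alpha$ depends neither on $\tau$ nor on the scale of $Q$.

\begin{theorem}\label{theo:chain}
Let $N\geq2$ and consider the error chain of $(F,Q)$.
\begin{enumerate}
\item Suppose $d=2$ and $Q_{12}>0$. The chain is transient if $\alpha<0$, null recurrent if $0<\alpha<1$, and positive recurrent if $\alpha>1$. In the last case, the stationary level error of a particle has a finite absolute moment of order $r>0$ if $r<\alpha-1$, and an infinite one if $r>\alpha-1$.
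\item Suppose that $d=2$ and $Q_{12}\leq0$, or that $d\geq3$. Then the chain is transient, whatever the value of $N$. If also $Q_{1d}\neq0$, then $\sum_{k\leq n}x_k^2$ is of exact order $n^{2d+1}$ with positive probability.
\end{enumerate}
\end{theorem}

For $d=2$ and $Q_{12}\geq0$, set
$$
\kappa(Q)=\begin{cases}
4,& Q_{12}=0,\\
3,& Q_{12}>0,\ \alpha\leq1,\\
3/\alpha,& Q_{12}>0,\ 1<\alpha<3,\\
1,& Q_{12}>0,\ \alpha\geq3.
\end{cases}
$$

\begin{theorem}\label{theo:like}
Fix $N\geq2$, let $T\to\infty$, and let $t=t(T)$ be deterministic.
\begin{enumerate}
\item There is a rate $\lambda(F,Q)\in(0,\infty]$, depending also on $N$ and $\tau$, such that, in probability,
$$
\frac{D_{T-1,T}}T\to\lambda(F,Q),\qquad
\frac{D_{1,T}}T\to\lambda(\widetilde F,\widetilde Q),\qquad
\frac{D_{t,T}}T\to u\lambda(F,Q)+(1-u)\lambda(\widetilde F,\widetilde Q),
$$
the last when $t/T\to u\in(0,1)$. In case 1 of Theorem \ref{theo:chain}, $\lambda(F,Q)$ is finite if $\alpha>3$ and infinite if $\alpha<3$. In case 2 it is infinite.
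\item If $d=2$ and $0\leq Q_{12}\leq Q_{22}$, then for every choice of $t$ and every $\varepsilon>0$,
$$
\Pp\bigg(T^{-\varepsilon}\leq\frac{D_{t,T}}{t^{\kappa(Q)}+(T-t)^{\kappa(\widetilde Q)}}\leq T^{\varepsilon}\bigg)\to1 .
$$
\item If $d\geq3$, then $D_{t,T}/T\to\infty$ in probability for every choice of $t$.
\end{enumerate}
\end{theorem}

\begin{rem}\label{rem:direction}
For $d=2$, one direction of time always works. By \eqref{eq:reverse}, one of $Q_{12}$ and $\widetilde Q_{12}$ is at least $Q_{22}/2$. Since $\sigma^2\leq2Q_{22}$, the corresponding index is at least $3\mu_N^2/4-1/2$. As $\mu_{40}\approx2.16078$ \cite{harter}, this exceeds $3$ for all $N\geq40$. The estimate computed in that direction has an error linear in $T$.
\end{rem}

\begin{rem}\label{rem:monotone}
The index increases with $N$, because $\mu_N$ increases and $\varsigma_N$ decreases. To see the latter, put $\Psi=-\log\Phi$, with $\Phi$ the standard normal distribution function. The quantile function $q$ of the maximum satisfies $q'(u)=\Psi(q)/(u|\log u|\,|\Psi'(q)|)$. The second derivative of $\log|\Psi'|$ is minus the variance of a truncated normal variable. Hence $|\Psi'|$ and its tail integral $\Psi$ are log-concave, and $\Psi/|\Psi'|$ decreases. So $q'(u)$ decreases with $N$, and with it the variance.
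\end{rem}

\begin{rem}
With $N=1$ the particle ignores the data, and $\sum_{k\leq n}x_k^2$ has order $n^{2d}$. The last statement of Theorem \ref{theo:chain} therefore says that resampling can eventually do worse than making no use of the observations.
\end{rem}

\section{Examples}\label{sec:examples}

The numbers below come from \eqref{eq:alpha} and the tabulated moments of normal order statistics \cite{teichroew}. No simulation is involved.

\subsection{The Integrated Random Walk}

The dynamics used in \cite{fwt,pj} have $d=2$ and
$$
Q=\nu^2\begin{pmatrix}1/3&1/2\\1/2&1\end{pmatrix}.
$$
Here $\widetilde Q=Q$, so both filters have the index
$$
\alpha_N=\frac{6\mu_N^2}{5+3\varsigma_N^2}-\frac12 .
$$
\begin{center}
\begin{tabular}{c|ccccccc}
$N$&2&3&5&6&10&19&20\\\hline
$\mu_N$&0.5642&0.8463&1.1630&1.2672&1.5388&1.8445&1.8675\\
$\varsigma_N^2$&0.6817&0.5595&0.4475&0.4159&0.3443&0.2799&0.2757\\
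$\alpha_N$&$-0.229$&0.143&0.779&1.042&1.855&2.995&3.091\\
$\kappa$&3&3&3&2.879&1.617&1.002&1
\end{tabular}
\end{center}
By Remark \ref{rem:monotone}, the following holds for all $\nu,\tau>0$. The errors are transient for $N=2$, null recurrent for $3\leq N\leq5$, and positive recurrent for $N\geq6$. The log-likelihood error is $T^{\kappa+o(1)}$ in probability for every meeting time, and it is linear in $T$ exactly when $N\geq20$. Since $\alpha_N\sim\frac{12}5\log N$, the number of finite stationary moments grows only logarithmically in $N$.

\subsection{The Local Linear Trend}

In this model \cite{harvey} the level and slope disturbances are independent, so $d=2$ and $Q_{12}=0$. The forward filter is transient for every $N$. In reverse time $\widetilde Q_{12}=Q_{22}$, and
$$
\alpha_N(\widetilde Q)\geq\tfrac32\mu_N^2-\tfrac12>3\qquad(N\geq10).
$$
Thus, for $N\geq10$ and any positive variances,
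$$
D_{t,T}=T^{o(1)}(t^4+T)\quad\text{in probability}.
$$
Meeting in the middle gives the exponent $4$. The exponent $1$ requires $t\leq T^{1/4+o(1)}$, so almost the whole record should be processed backward.

\section{Discussion}\label{sec:discussion}

In the models considered here the Kalman filter is stable and the signal grows only polynomially. Even so, the long-run accuracy of the bootstrap likelihood estimate depends sharply on the number of particles, on the correlation of the disturbances and on the direction of time. For a level and a slope, \eqref{eq:reverse} and \eqref{eq:alpha} identify a direction that works before any simulation is run.

The results concern $T\to\infty$ at fixed $N$. We have not bounded the time at which the signal is lost, and for large $N$ it may be very long. Nor have we shown that $\lambda\to0$ as $N\to\infty$ when $d=2$ and $Q_{12}>0$. The classification at $\alpha\in\{0,1\}$ and the finiteness of $\lambda$ at $\alpha=3$ are left open. Finally, the simulations in \cite{pj} use optimal proposals and the Kalman predictor as artificial prior. Those choices change the error chain and are not covered here.

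\appendix

\section{Proofs}

\subsection{Notation and Behaviour Far from the Signal}

Constants $c,C>0$ may change from line to line. They depend on $F,Q,\tau,N$ and on any fixed exponents. An event holds \emph{with overwhelming probability} (w.o.p.) if its failure probability decays faster than every power of the large parameter in use.

Say that there is a \emph{collapse} at time $n$ if all $N$ ancestors equal the leader. Given the weights, this has probability $w_n^N$, where $w_n\geq1/N$ is the leader's normalized weight. We realize it as $\{U_n\leq w_n^N\}$, with independent uniform variables $U_n$. Call $n$ a \emph{renewal} if $U_n\leq N^{-N}$. Every renewal is a collapse.

Let $\G_n$ contain all randomness up to and including the resampling at time $n$. Let $\Pp_e$ be the law when time $0$ is a renewal and $e_0=e$. After a collapse at a stopping time $n$, the chain evolves according to $\Pp_{e_n}$. The first renewal is almost surely finite, so it is enough to prove our statements about the error chain under each $\Pp_e$.

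The chain \eqref{eq:chain} has a transition density that is continuous and positive. It is therefore irreducible and aperiodic, and compact sets are small. We use the following standard facts for such chains \cite{mt}. If a compact set is reached almost surely from every state, the chain is Harris recurrent. If it is null recurrent, the fraction of time spent in a compact set tends to zero. If it is positive recurrent, its law converges, and the ergodic theorem holds from every state.

Write
$$
u_n=e_n-Fe_{n-1},\qquad z_n=(Fe_n)_1,\qquad s_n=\operatorname{sign}z_n\in\{-1,1\}.
$$
Let $u_n^+=V_n^i-V_n^0$, where $i\in\{1,\dots,N\}$ minimizes $V_{n,1}^i$. Define $u_n^-$ in the same way with the maximizer. Then $-u_n^-$ has the law of $u_n^+$. Regression on the first coordinate gives
$$
\E u_{n,1}^+=-m,\qquad \E u_{n,d}^+=-a,\qquad\text{where}\quad
m=\mu_N\sqrt{Q_{11}},\quad a=\frac{\mu_NQ_{1d}}{\sqrt{Q_{11}}},
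$$
and $\operatorname{Var}u_{n,2}^+=\sigma^2$ when $d=2$. Call step $n$ \emph{regular} if $u_n=u_n^{s_{n-1}}$.

Let $r_n\geq1$ be the time from the last renewal strictly before $n$ to $n$, and set
$$
\Delta_n=C\Big(1+|W_n|+\sum_{0\leq j<r_n}(1+j)^d\max_{0\leq i\leq N}|V_{n-j}^i|\Big),
$$
with $C$ sufficiently large. Call a time $n\geq1$ \emph{bad} if there is no collapse at $n$, or if $|z_{n-1}|<6\Delta_n$.

\begin{lem}\label{lem:far}
Under $\Pp_e$, with constants independent of $e$ and $n$:
\begin{enumerate}
\item $\Delta_n$ has bounded moments of every order, and it bounds $|W_n|$, $|u_n|$, $|V_n^i-V_n^0|$ and $|E_n^i-E_n^j|$.
\item Step $n$ is regular unless $n-1$ or $n$ is bad.
\item For $R\geq1$, $\ \Pp_e(n\text{ is bad},\ \Delta_n\leq R\,|\,\G_{n-1})\leq CR/(R+|z_{n-1}|)$.
\end{enumerate}
\end{lem}

\begin{proof}
All particles at time $n$ descend from the leader at time $n-r_n$. Also $\|F^j\|\leq C(1+j)^{d-1}$, and $r_n$ has geometric tails. This gives part 1.

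If $|z_{n-1}|\geq6\Delta_n$, every $E^i_{n,1}-W_n$ has sign $s_{n-1}$ and modulus at least $|z_{n-1}|/2$. The leader is then the particle with the smallest value of $s_{n-1}E^i_{n,1}$. If there was also a collapse at $n-1$, step $n$ is regular. This is part 2.

Part 3 is trivial if $|z_{n-1}|<6R$. Otherwise, on $\{\Delta_n\leq R\}$,
$$
1-w_n^N\leq N(1-w_n)\leq N\sum_{i\neq j}\exp\{-|z_{n-1}|\,|E^i_{n,1}-E^j_{n,1}|/(2\tau^2)\}.
$$
Given $\G_{n-1}$, each difference is Gaussian with variance $2Q_{11}$. The right side therefore has conditional mean at most $C/|z_{n-1}|$.
\end{proof}

We count bad times with the following bound. If events $B_k\in\G_k$ have conditional probabilities $p_k$ given $\G_{k-1}$, then $\exp\{\sum_{k\leq n}(\mathbf 1_{B_k}-2p_k)\}$ is a supermartingale. Hence
\begin{equation}\label{eq:count}
\Pp\Big(\sum_{k\leq n}\mathbf 1_{B_k}\geq2\sum_{k\leq n}p_k+R\ \text{ for some }n\Big)\leq e^{-R}.
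\end{equation}

\subsection{Proofs of the Theorems}

We need two lemmas, which are proved in the next two subsections. For $d=2$ and $Q_{12}>0$, write $e=(x,v)$ and define the energy
$$
H(e)=1+\tfrac12v^2+a|x+v|,\qquad H_n=H(e_n).
$$
A \emph{block} started at energy $h$ has nominal length $\ell=\lceil h^{3/5}\rceil$, and ends at the first renewal $b\geq\ell$.

\begin{lem}\label{lem:block}
Let $d=2$ and $Q_{12}>0$. As $h=H(e)\to\infty$, uniformly in $e$:
\begin{enumerate}
\item For each real $\beta$,
$$
\E_eH_b^\beta-h^\beta=\ell h^{\beta-1}\big\{\tfrac13\sigma^2\beta(\beta-\alpha)+o(1)\big\}.
$$
\item W.o.p.\ the block is \emph{typical}, meaning that $b\leq2\ell$, that $h/2\leq H_k\leq2h$ for all $k\leq b$, and that $|x_k|\geq h/(4a)$ for at least $\ell/3$ of the times $1\leq k\leq\ell$.
\end{enumerate}
Moreover, $\E_eb^r\leq C\ell^r$ and $\E_e\max_{k\leq b}H_k^r\leq Ch^r$ for every $e$ and each $r>0$.
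\end{lem}

\begin{lem}\label{lem:escape}
In case 2 of Theorem \ref{theo:chain}, $\Pp_e(|e_n|\to\infty)$ is bounded away from zero on bounded sets of $e$. If $Q_{1d}\neq0$, then $\sum_{k\leq n}x_k^2\asymp n^{2d+1}$ with positive probability. If $d=2$ and $Q_{12}=0$, then $n^{-4}\sum_{k\leq n}x_k^2$ and $n^{-4}\sum_{k\leq n}|e_k|^2$ converge in law to a finite, strictly positive variable.
\end{lem}

\begin{proof}[Proof of Theorem \ref{theo:chain}]
Consider case 2. Whenever $|e_n|\leq K$, a renewal occurs with probability $N^{-N}$, after which escape has probability at least $c_K>0$ by Lemma \ref{lem:escape}. By L\'evy's zero--one law, $|e_n|\to\infty$ almost surely on the event that $|e_n|\leq K$ infinitely often. That event is therefore null for every $K$. The remaining assertion is in the lemma.

Consider case 1. Cut the trajectory into consecutive blocks, with starting times $b_0=0,b_1,\dots$, starting energies $\widehat H_k$ and nominal lengths $\ell_k$. Let $\gamma_h=\min\{k:\widehat H_k\geq h\}$.

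\emph{Lower bounds.} Fix $\beta\geq1$ with $\beta>\alpha$, and let $\varphi(H)=\max(H,h_0)^\beta$ with $h_0$ large. Then
$$
\E_e\varphi(H_b)-\varphi(H(e))\geq c\,\E_eb\qquad\text{for every }e.
$$
For $H(e)\geq h_0$ this follows from Lemma \ref{lem:block}. For $H(e)<h_0$ it holds because $\Pp_e(H_b\geq h_0+1)$ is bounded below.

Next, $\epsilon(h):=\sup_{H(e)<h}\E_e[H_b^\beta;H_b>2h]$ tends to zero. To see this, use typicality if $H(e)\geq\sqrt h$, and a high moment otherwise. Optional stopping at $\gamma=\gamma_h\wedge k$ now gives
$$
c\,\E_eb_\gamma\leq(2h)^\beta+\epsilon(h)\E_e\gamma .
$$
Since $\gamma\leq b_\gamma$, it follows for large $h$ that
\begin{equation}\label{eq:hit}
\E_eb_{\gamma_h}\leq Ch^\beta,\qquad \Pp_e(\widehat H_{\gamma_h}>2h)\leq C\epsilon(h).
\end{equation}
In particular, $\limsup_k\widehat H_k=\infty$ almost surely.

Restart at an energy $h'\in[h,2h]$, and fix a small $\delta>0$. Follow the blocks that begin in the next $\delta h$ units of time, stopping if $\widehat H$ leaves $[h'/2,2h']$. Their nominal lengths sum to at most $2\delta h$. By Lemma \ref{lem:block} with exponents $1$ and $2$, block $k$ increases $(\widehat H-h')^2$ by at most $C\ell_kh$ in conditional mean. The probability of leaving is thus at most $C\delta$. All these blocks are typical w.o.p., and in each typical block at least a sixth of the times have $|x_k|\geq h/(8a)$. With \eqref{eq:hit}, this shows that for each $\varepsilon>0$ there is $c>0$ such that, for large $h$,
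\begin{equation}\label{eq:lower}
\Pp_e\big(\#\{k\leq h^\beta/c:\ |x_k|\geq ch\}\geq ch\big)\geq1-\varepsilon .
\end{equation}

\emph{Upper bounds.} Now let $\beta=1$ or $1<\beta<\alpha$. Block $k$ increases $\widehat H^\beta$ by at most $C\ell_k$ in conditional mean. Stop at $\gamma_h$ or at the first $k$ with $b_k\geq n$. This shows that some block begun before time $n$ starts above $h$ with probability at most $Ch^{-\beta}(H(e)^\beta+n+h^{3/5})$. Take $h=n^{1/\beta+\varepsilon}$ and apply the moment bound to the maximum in each of at most $n$ blocks. We obtain
\begin{equation}\label{eq:max}
\Pp_e\Big(\max_{k\leq n}H_k\leq n^{1/\beta+2\varepsilon}\Big)\to1 .
\end{equation}
If $1<\beta<\alpha$, the conditional mean increase is at most $C-c\ell_k\widehat H_k^{\beta-1}$. The sum of $H_j^{\beta-1}$ over block $k$ has conditional mean at most $C\ell_k\widehat H_k^{\beta-1}$. Consequently
\begin{equation}\label{eq:sum}
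\E_e\sum_{k<n}H_k^{\beta-1}\leq C(H(e)^\beta+n).
\end{equation}

\emph{Classification.} If $\alpha<0$, take $\beta\in(\alpha,0)$. For large $h_0$, the sequence $\min(\widehat H_k^\beta,h_0^\beta)$ is a bounded supermartingale. Since $\limsup\widehat H_k=\infty$, its limit is zero, so $\widehat H_k\to\infty$. Its compensator is finite, which gives $\sum_k\widehat H_k^{\beta-1}<\infty$. By the conditional Borel--Cantelli lemma, only finitely many blocks are atypical. Hence $H_n\to\infty$.

If $\alpha>0$, take $\beta\in(0,\alpha)$. The sequence $\widehat H_k^\beta$, stopped when $\widehat H_k\leq h_0$, is a non-negative supermartingale and so is almost surely bounded. It must therefore be stopped. Thus $\widehat H_k\leq h_0$ infinitely often. Each time, the next state of the error chain lies in the unit ball with probability bounded below, and the chain is recurrent.

If $\alpha<1$, then \eqref{eq:lower} with $\beta=1$ is incompatible with the ergodic theorem, so the chain is not positive recurrent. If $\alpha>1$, use \eqref{eq:sum} and $|E_n^i|\leq CH_n+\Delta_n$. The time averages of $\E_e|E_n^i|^r$ are bounded for $0<r<\alpha-1$. This gives positive recurrence and finiteness of these stationary moments. For $r>\alpha-1$, take $\beta\in(\alpha,r+1)$ in \eqref{eq:lower}. Then $n^{-1}\sum_{k\leq n}|x_k|^r\to\infty$ in probability. As $|E^i_{k,1}-x_k|\leq\Delta_k$, the stationary moment of order $r$ is infinite.
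\end{proof}

We record a consequence. For $d=2$, $Q_{12}\geq0$, $\kappa=\kappa(Q)$ and $\varepsilon>0$, with probability tending to one,
\begin{equation}\label{eq:exponent}
n+\sum_{k\leq n}x_k^2\geq n^{\kappa-\varepsilon},\qquad
\sum_{k\leq n}\max_i|E_k^i|^2\leq n^{\kappa+\varepsilon}.
\end{equation}
For $Q_{12}=0$ this follows from Lemmas \ref{lem:far} and \ref{lem:escape}. For $Q_{12}>0$, the lower bound follows from \eqref{eq:lower} with $\beta$ close to $\max(1,\alpha)$. For the upper bound, use \eqref{eq:max} with $\beta=1$ if $\alpha\leq1$, and \eqref{eq:sum} with $\beta=3$ if $\alpha>3$. If $1<\alpha\leq3$, use both, through $\sum H_k^2\leq(\max H_k)^{3-\beta}\sum H_k^{\beta-1}$ with $\beta$ close to $\alpha$.

\begin{proof}[Proof of Theorem \ref{theo:like}]
Let $S_n=-\sum_{k\leq n}\log\fw g_k$. This is a functional of the error chain and the $W_k$, and
\begin{equation}\label{eq:weight}
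0\leq-\log\fw g_k-\frac{(x_k-W_k)^2}{2\tau^2}-\tfrac12\log(2\pi\tau^2)\leq\log N .
\end{equation}
We claim that $S_n/n$ converges in probability to a limit $\eta_N\leq\infty$ that does not depend on the initial state. In case 1 with $\alpha>1$, this is the ergodic theorem, and the limit is finite for $\alpha>3$. For $\alpha<3$ the limit is infinite, by \eqref{eq:exponent}. In case 2, the first rows of $I,F,\dots,F^{d-1}$ span $\mathbb R^d$, so
$$
|e_k|^2\leq C\sum_{0\leq j<d}(x_{k+j}^2+\Delta_{k+j}^2).
$$
Transience then gives $\eta_N=\infty$.

The Kalman innovation variances satisfy $\Sigma_n\geq\tau^2+Q_{11}$ and converge to some finite $\Sigma$. Hence $-n^{-1}\log p(Y_{1:n})\to\eta:=\frac12\log(2\pi e\Sigma)$. Here $\Sigma$ is the one-step prediction variance of the stationary sequence of $d$-th differences of $Y$. It is determined by the spectral density, which is unchanged by time reversal. So $\eta$ is the same for $(F,Q)$ and $(\widetilde F,\widetilde Q)$.

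We next show that $\eta_N>\eta$. Given $Y_{1:n-1}$ and the forward particles up to time $n$, the variable $Y_n$ has its Kalman predictive law. Also $\fw g_n$ is the value at $Y_n$ of a mixture of $N$ normal densities of variance $\tau^2$. The Hellinger affinity of such a mixture with a normal law of variance in $[\tau^2+Q_{11},\sup_n\Sigma_n]$ is at most some $\varrho<1$. Indeed, after centring, the affinity is continuous on the compact set obtained by allowing the means to be $\pm\infty$, and it never equals one because the mixture has lighter tails. It follows that
$$
\E\big(e^{-S_n}/p(Y_{1:n})\big)^{1/2}\leq\varrho^n .
$$
Therefore $\lambda(F,Q):=\eta_N-\eta$ is positive.

Let $\widetilde S_{T-t}=-\sum_{n>t}\log\bw g_n$. Apart from at most $d$ terms whose law does not depend on $T$, this is the sum $S$ for an error chain of $(\widetilde F,\widetilde Q)$. By \eqref{eq:estimate},
\begin{equation}\label{eq:decomp}
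D_{t,T}=S_{t-1}+\widetilde S_{T-t}+M-\eta T+o_{\Pp}(T),
\end{equation}
where the contribution $M$ of the meeting step satisfies
$$
-C\leq M\leq C\Big(1+W_t^2+|V^0_{t+1}|^2+\max_i|E_t^i|^2+\max_i|\bw X_{t+1}^i-X_{t+1}|^2\Big).
$$
In part 1, if the rates that appear in the limit are finite, the corresponding chains are positive recurrent and $M$ is tight. If one is infinite, the bound $M\geq-C$ suffices. This proves part 1.

For a general sequence $t$, pass to subsequences along which each of $t$ and $T-t$ is bounded or tends to infinity. Then \eqref{eq:decomp} proves part 3. It also shows that $\Pp(D_{t,T}\geq cT)\to1$ in all cases, for some $c>0$.

For part 2, both $Q_{12}$ and $\widetilde Q_{12}$ are non-negative. The upper bound follows from \eqref{eq:exponent}, \eqref{eq:weight} and \eqref{eq:decomp}. For the lower bound, let $\Xi$ be the sum of the squared level errors of the leaders, over $n<t$ forward and $t<n\leq T-d$ backward. With probability tending to one, $D_{t,T}\geq\Xi/(4\tau^2)-CT$ and $D_{t,T}\geq cT$. Together these give $D_{t,T}\geq c'(T+\Xi)$, and \eqref{eq:exponent} completes the proof.
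\end{proof}

\subsection{Proof of Lemma \ref{lem:block}}

Put $\omega=\sqrt{2h}$ and $R=\omega^{1/100}$, so that $\ell\asymp\omega^{6/5}$. W.o.p.\ we have $b\leq\ell+R$, and $\Delta_k\leq R$ for all $k\leq2\ell$. The bound $|e_k|\leq Ck(|e|+\sum_{j\leq k}\Delta_j)$ shows that every quantity below has moments at most polynomial in $h$. By the Cauchy--Schwarz inequality, we may therefore neglect the complement of any event that holds w.o.p. For the same reason, the final moment bounds of the lemma follow from part 2.

\emph{Step 1: an energy identity.} Write
$$
s_ku_{k+1}^{s_k}=(\chi_{k+1}-m,\ \zeta_{k+1}-a).
$$
The pair $(\chi_{k+1},\zeta_{k+1})$ is centred and independent of $\G_k$, and $\operatorname{Var}\zeta_{k+1}=\sigma^2$. We have
$$
v_{k+1}=v_k+u_{k+1,2},\qquad z_{k+1}=z_k+v_{k+1}+u_{k+1,1}.
$$
Let $O_{k+1}=\max(0,-s_kz_{k+1})$ be the overshoot, which vanishes unless $z$ changes sign. Then $|z_{k+1}|=s_kz_{k+1}+2O_{k+1}$. At a regular step, substitution gives
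\begin{equation}\label{eq:energy}
H_{k+1}-H_k=s_kv_k\zeta_{k+1}+\tfrac12\zeta_{k+1}^2+a\chi_{k+1}-\tfrac12a^2-am+2aO_{k+1}.
\end{equation}
At an irregular step with $|v_k|\leq2\omega$ and $\Delta_{k+1}\leq R$, there is an additional term of size $\mathcal O(\omega R)$.

\emph{Step 2: the energy stays near $h$.} Let $\vartheta$ be the first $k\geq1$ with $\Delta_k>R$ or $|H_k-h|>\omega^{7/4}$. Before $\vartheta$ we have $|v_k|\leq(1+o(1))\omega$. Inside the strip $\{a|z|\leq h/2\}$ we also have $|v_k|\geq2\omega/3$. During a visit to the strip, $z$ therefore moves monotonically, by between $\omega/2$ and $2\omega$ per step. A complete visit lasts at least $c\omega$ steps. Before $\vartheta\wedge\ell$ there are thus $\mathcal O(\ell/\omega)$ visits, each with at most one sign change, and
$$
\sum_{k<\vartheta\wedge\ell}\frac R{R+|z_k|}\leq C\ell/\omega .
$$
By Lemma \ref{lem:far} and \eqref{eq:count}, w.o.p.\ there are $\mathcal O(\ell/\omega)$ irregular steps up to $\vartheta\wedge\ell$. Summing \eqref{eq:energy}, we obtain w.o.p.
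\begin{equation}\label{eq:mart}
H_n-h=\sum_{k<n}s_kv_k\zeta_{k+1}+\mathcal O(\ell R^2),\qquad n\leq\vartheta\wedge\ell .
\end{equation}
By Burkholder's inequality, the stopped martingale is w.o.p.\ at most $R\omega\sqrt\ell=o(\omega^{7/4})$ in modulus. Hence $\vartheta>\ell$ w.o.p. The steps from $\ell$ to $b$ change $H$ by $\mathcal O(\omega R^2)=o(\ell)$ w.o.p.

\emph{Step 3: time averages.} At a regular step before $\vartheta$,
\begin{align*}
z_{k+1}v_{k+1}-z_kv_k&=v_k^2-a|z_k|+|z_k|\zeta_{k+1}+\mathcal O(\omega R),\\
s_{k+1}v_{k+1}-s_kv_k&=\zeta_{k+1}-a+(s_{k+1}-s_k)v_{k+1}.
\end{align*}
An irregular step adds $\mathcal O(\omega^2R)$ to the first line and $\mathcal O(R)$ to the second. Sum over $k<\ell$. The left sides telescope to $\mathcal O(\omega^3)$ and $\mathcal O(\omega)$, and the martingales are w.o.p.\ $\mathcal O(R\omega^2\sqrt\ell)$ and $\mathcal O(R\sqrt\ell)$.

The first line gives $\sum(v_k^2-a|z_k|)=o(\ell h)$. Since $v_k^2/2+a|z_k|=(1+o(1))h$, it follows that w.o.p.
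\begin{equation}\label{eq:virial}
\sum_{k<\ell}v_k^2=\big(\tfrac23+o(1)\big)\ell h,\qquad
\sum_{k<\ell}a|z_k|=\big(\tfrac23+o(1)\big)\ell h .
\end{equation}
So $a|z_k|\geq h/3$ for at least $(1/2-o(1))\ell$ of these times. As $|x_{k+1}-z_k|\leq R$, part 2 follows.

In the second line, the last term equals $(2+o(1))\omega$ at each sign change. Thus w.o.p.
\begin{equation}\label{eq:crossings}
\#\{k<\ell:s_{k+1}\neq s_k\}=(1+o(1))\frac{a\ell}{2\omega}.
\end{equation}

\emph{Step 4: the overshoot is nearly uniform.} Suppose the chain starts from a collapse with
$$
\tfrac12\omega^{19/10}\leq z_0\leq\omega^{19/10},\qquad v_0=-\omega+\mathcal O(\omega^{9/10}).
$$
Let $\theta$ be the first $k$ with $z_k<0$. We claim that the law of $|z_\theta|$ is within $\mathcal O(\omega^{-1/10})$ in total variation of the uniform law on $[0,\omega]$, and that
\begin{equation}\label{eq:near}
\Pp\Big(\min_{k\leq\theta}|z_k|<\omega^{9/10}\Big)=\mathcal O(\omega^{-1/10}).
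\end{equation}

First consider the path $e_k^\circ=Fe_{k-1}^\circ+u_k^+$ with the same starting point. W.o.p.\ its coordinate $z_k^\circ$ decreases by $\omega+\mathcal O(\omega^{9/10})$ at each of the first $3\omega^{9/10}$ steps. In particular it is still positive at time $2q$, where $q=\lfloor\omega^{9/10}/10\rfloor$.

Fix $y\in[0,\omega]$. By translating the Gaussian vectors $V_k^0$, add $y/q^2$ to $u^+_{k,2}$ for $k\leq q$, and subtract it for $q<k\leq2q$. For $k\geq2q$ this leaves $v_k^\circ$ unchanged and adds exactly $y$ to $z_k^\circ$. The relative entropy of the translation is $\mathcal O(y^2/q^3)=\mathcal O(\omega^{-7/10})$. By Pinsker's inequality, the laws of $(z_k^\circ)_{k\geq2q}$ and $(z_k^\circ+y)_{k\geq2q}$ differ by $\mathcal O(\omega^{-7/20})$.

Now take $y$ uniform on $[0,\omega]$ and independent of the path. For any sequence with decrements $\omega+\mathcal O(\omega^{9/10})$, the overshoot of the shifted sequence is a piecewise linear function of $y$, with slope $-1$ and at most three pieces. Its density is $1/\omega$ on $[0,\omega]$, outside a set of length $\mathcal O(\omega^{9/10})$. This proves the first claim for $z^\circ$. The last positive value is a decrement minus the overshoot, so \eqref{eq:near} also holds for $z^\circ$.

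To return to the true chain, follow it until the first time that $z_k<\omega^{9/10}$ or $z_{k-1}-z_k<\omega/2$. Before that time the sum of $R/(R+|z_k|)$ is $\mathcal O(R\omega^{-9/10})$. By Lemma \ref{lem:far}, a bad time occurs up to and including that time with probability $\mathcal O(R\omega^{-9/10})$. Without one, the true path equals $e^\circ$ up to that time. The two paths therefore agree up to $\theta$ with probability $1-\mathcal O(\omega^{-1/10})$, and both claims follow.

\emph{Step 5: the drift.} Call $k<\vartheta\wedge\ell$ an \emph{approach} if $|z_k|\leq\omega^{19/10}<|z_{k-1}|$. By Lemma \ref{lem:far}, the expected number of approaches without a collapse is $\mathcal O(\ell R\omega^{-19/10})=o(1)$. At any other approach, Step 4 applies, by the strong Markov property and the symmetry $e\mapsto-e$. On $\{\vartheta>\ell\}$, approaches and sign changes correspond to one another, except in the first and last visits to the strip. Each overshoot is at most $2\omega$. By \eqref{eq:crossings},
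$$
\E_e\sum_{k\leq\ell}2aO_k=2a\cdot\frac\omega2\cdot\frac{a\ell}{2\omega}+o(\ell)=\tfrac12a^2\ell+o(\ell).
$$

A visit to the strip contributes $\mathcal O(R\omega^{-9/10})$ to $\sum R/(R+|z_k|)$ if $|z_k|\geq\omega^{9/10}$ throughout, and $\mathcal O(1)$ otherwise. By \eqref{eq:near} and Lemma \ref{lem:far}, the expected number of irregular steps is $\mathcal O(1+\ell\omega^{-11/10})=\mathcal O(\omega^{1/10})$. Their expected contribution to the energy is $\mathcal O(R\omega^{11/10})=o(\ell)$. Hence \eqref{eq:energy} gives
$$
\E_e(H_b-h)=\ell\big(\tfrac12\sigma^2-am+o(1)\big).
$$
By \eqref{eq:mart} and \eqref{eq:virial},
$$
\E_e(H_b-h)^2=\ell h\big(\tfrac23\sigma^2+o(1)\big).
$$
Since $H_b=(1+o(1))h$ w.o.p., Taylor's formula yields
$$
\E_eH_b^\beta-h^\beta=\ell h^{\beta-1}\big\{\beta(\tfrac12\sigma^2-am)+\tfrac13\sigma^2\beta(\beta-1)+o(1)\big\}.
$$
As $am=\mu_N^2Q_{12}$, this is part 1.\qed

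\subsection{Proof of Lemma \ref{lem:escape}}

We use the fact that $(F^k)_{ij}=k^{j-i}/(j-i)!+\mathcal O(k^{j-i-1})$ for $j>i$ and $k\geq1$.

\subsubsection*{The case $Q_{1d}\neq0$}

Let $\rho_0$ be large. By Lemma \ref{lem:far}, \eqref{eq:count} and moment bounds for independent sums, the following event has $\Pp_e$-probability at least $1/2$ for every $e$. For all $n\geq\rho_0$,
$$
\max_{k\leq n}\Delta_k\leq n^{1/10},\qquad
\max_{k\leq n}\Big|\sum_{i\leq k}(u_{i,d}^\pm\pm a)\Big|\leq n^{3/5},
$$
and at most $n^{7/10}$ bad times $k\leq n$ have $|z_{k-1}|\geq\sqrt n$. We argue on this event.

Consider an interval $[k_0,k_0+k]\subset[0,n]$ on which $z$ is positive, except possibly at the right endpoint, and is below $\sqrt n$ at most $\sqrt n+1$ times. It contains $\mathcal O(n^{7/10})$ irregular steps. So the last coordinate moves at rate $-a$, up to an error $\mathcal O(n^{4/5})$. With $\iota$ the last unit vector, summation gives
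\begin{equation}\label{eq:fluid}
e_{k_0+k,j}=\Big(F^ke_{k_0}-a\sum_{0\leq i<k}F^i\iota\Big)_j+\mathcal O(n^{d-j+4/5}),\qquad1\leq j\leq d .
\end{equation}

Suppose $a<0$. Start with $1<e_{0,j}/\rho_0^{d-j+1}<2$ for all $j$. All leading terms in \eqref{eq:fluid} are positive. Induction on $k$, with $n=\lceil\rho_0\rceil+k$, shows that $x_k$ and $z_k$ are positive and of exact order $(\rho_0+k)^d$.

Suppose $a>0$ and $d\geq3$. For $1\leq j<d$ put $L_j=1/(d-j)!$ and $l_j=jL_j/d$. Let $\mathcal C(\rho)$ be the open set of $e$ such that
$$
\rho<(Fe)_1<\rho^{d-1/2},\qquad
c_j:=\frac{(e)_{j+1}}{a\rho^{d-j}}\in(0.9\,l_j,\,2L_j)\quad(1\leq j<d).
$$
For such an $e$, consider
$$
P(s)=\sum_{j=1}^{d-1}c_j\frac{s^j}{j!}-\frac{s^d}{d!}.
$$
By Descartes' rule, $P$ has a unique positive root $\theta$, and this root is simple. It is bounded above uniformly, and
$$
\theta\geq d\,c_{d-1}\geq0.9(d-1)\geq1.8 .
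$$
The numbers $\pi_j=d!\,c_j\theta^{j-d}/j!$ are positive and sum to one. Writing $[j]_i=j(j-1)\cdots(j-i+1)$, we find
\begin{equation}\label{eq:cone}
-\frac{P^{(i)}(\theta)}{\theta^{d-i}}=\frac{[d]_i-\sum_j\pi_j[j]_i}{d!}\in[l_i,L_i],\qquad1\leq i<d .
\end{equation}

Let $e_{k_0}\in\mathcal C(\rho)$, with $\rho\geq\rho_0$ and $k_0\leq5\rho$. Apply \eqref{eq:fluid} with $n$ a fixed large multiple of $\rho$. Until $z$ first falls below $\rho$,
$$
e_{k_0+k,\,i+1}=a\rho^{d-i}\{P^{(i)}(k/\rho)+o(1)\},\qquad0\leq i<d,
$$
uniformly as $\rho_0\to\infty$. Since $P'(0)\geq0.9\,l_1$, $z$ increases during the first $c\rho$ steps. It therefore first falls below $\rho$ at $k=(\theta+o(1))\rho$. It is then decreasing by an amount of order $\rho^{d-1}$ per step. By \eqref{eq:cone}, one step later $-e\in\mathcal C(\theta\rho)$, and the time is at most $5\theta\rho$.

By symmetry the argument repeats indefinitely, starting from $e_0\in\mathcal C(\rho_0)$. The scales grow geometrically, and each stage lasts for a time of the order of its scale. The polynomials $P$ and $P'$ have no common zero on $[0,\theta]$. Hence $|e_n|\to\infty$ and $\sum_{k\leq n}x_k^2\asymp n^{2d+1}$.

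For either sign of $a$, the admissible starting points form a non-empty open set. With probability bounded below on bounded sets of $e$, all particles lie in that set at time $1$, and time $1$ is a renewal. This proves the lemma when $Q_{1d}\neq0$.

\subsubsection*{The case $Q_{1d}=0$}

Now put $\zeta_k=V^i_{k,d}-V^0_{k,d}$, where $i$ is the leader at time $k$. The index $i$ and the vector $V_k^0$ are jointly independent of $(V^j_{k,d})_{1\leq j\leq N}$. So the $\zeta_k$ are independent $\mathcal N(0,2Q_{dd})$ variables. After a collapse at $k-1$, we have $u_{k,d}=\zeta_k$. Define
$$
Z_0=e,\qquad Z_k=FZ_{k-1}+\zeta_k\iota .
$$
Let $K_k$ be the number of times before $k$ without a collapse. Then
\begin{equation}\label{eq:compare}
|e_{k,j}-Z_{k,j}|\leq C(1+K_k)\,k^{d-j}\max_{i\leq k}\Delta_i .
\end{equation}

Fix a large power of two $n_0$, and condition on the event that $1,\dots,n_0$ are all renewals. This event has probability $N^{-Nn_0}$. Conditioning on it preserves the law of the $\zeta_k$ and the bounds of Lemma \ref{lem:far}, and gives $K_{n_0+1}=0$. The estimates that follow are uniform over all $e$ when $d=2$, and over bounded sets when $d\geq3$.

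For each power of two $n\geq n_0$, put $R=n^{1/1000}$ and $\delta=n^{-1/40}$. W.o.p., for $k,k'\leq3n$,
\begin{equation}\label{eq:osc}
\Delta_k\leq R,\qquad
|Z_{k',2}-Z_{k,2}|\leq Rn^{d-2}|k'-k|^{1/2},\qquad
|Z_{k,j}|\leq Rn^{d-5/2}\quad(j\geq3).
\end{equation}
Also w.o.p., only $\mathcal O(Rn^{3/10})$ bad times $k\leq2n$ have $|z_{k-1}|\geq n^{7/10}$.

We next show that, outside an event of probability $\mathcal O(R^2\delta^2)$,
\begin{equation}\label{eq:avoid}
|Z_{k,1}|>\delta^3n^{d-1/2}\quad\text{or}\quad|Z_{k,2}|>\delta n^{d-3/2}
\qquad\text{for each }k\in[n,2n].
\end{equation}
If both inequalities fail at $k$, let $k'$ be the next multiple of $\lfloor\delta^2n\rfloor$. By \eqref{eq:osc}, the pair $(n^{1/2-d}Z_{k',1},\,n^{3/2-d}Z_{k',2})$ then lies in a fixed rectangle of area $\mathcal O(R^2\delta^4)$. This Gaussian pair has a bounded density, because its covariance approaches that of two successive iterated integrals of Brownian motion at a time in $[1,3]$. There are $\mathcal O(\delta^{-2})$ possible values of $k'$, which proves the claim.

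All these failure probabilities are summable over powers of two. For large $n_0$, the stated properties therefore hold for every such $n\geq n_0$ with probability at least $1/2$. On this event we prove by induction that $K_{n+1}\leq n^{1/3}$.

Assume this for $n$, and follow $k\in(n,2n]$ for as long as $K_k\leq n^{2/5}$. By \eqref{eq:compare},
$$
e_{k,j}-Z_{k,j}=o(\delta^3n^{d-j+1/2}).
$$
Divide $(n,2n]$ into $\mathcal O(R^2/\delta^2)$ intervals of length at most $\delta^2n/(4R^2)$. Suppose that one of them contains a time $k$ with $|z_{k-1}|<n^{7/10}$. Then $|x_k|\leq2n^{7/10}$, so the second alternative in \eqref{eq:avoid} holds at $k$. By \eqref{eq:osc}, $x$ moves monotonically in that interval, by at least $\delta n^{1/2}/3$ per step. The interval thus contains $\mathcal O(n^{1/5}/\delta)$ such times. The total increase of $K$ is at most
$$
\mathcal O\big(R^2\delta^{-3}n^{1/5}+Rn^{3/10}\big)=o(n^{1/3}).
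$$
So $K$ never reaches $n^{2/5}$, and $K_{2n+1}\leq(2n)^{1/3}$. This completes the induction. By \eqref{eq:compare} and \eqref{eq:avoid}, we also have $|e_k|\to\infty$ on this event, which proves the first assertion of the lemma.

For $d=2$, we have shown that $\Pp_e(K_n=\mathcal O(n^{1/3}))$ is bounded away from zero over all $e$. This event is invariant under time shifts. L\'evy's zero--one law, applied at the renewals, shows that it has probability one. By \eqref{eq:compare}, $e_n-Z_n=o(n^{3/2})$ almost surely. Donsker's theorem then shows that both normalized sums converge in law to
$$
2Q_{22}\int_0^1\Big(\int_0^sB_u\,du\Big)^2ds,
$$
where $B$ is a standard Brownian motion.\qed

\end{document}
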